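# Coresets for Robust Clustering with Soft Trimming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset for $k$-clustering with $m$ outliers needs $\Omega(m)$ points. We ask what remains of this bound when far points are discounted instead of discarded, as happens when the number of outliers is random. Give the $i$-th furthest point weight $w_i$, where $w_1\le w_2\le\cdots$. For every such sequence, we show that the optimal size of a Euclidean $\epsilon$-coreset lies between $\Omega(\Lambda)$ and $\tilde O(k\Lambda)$, where
$$\Lambda=\min_{M\ge1}\Big(M+\frac{k}{\epsilon^2}\cdot\sup_{i\ge M}\frac{i\,w_{i+1}}{w_1+\dots+w_i}\Big).$$
Neither bound depends on the number of points or the dimension. For example, if the number of outliers is uniform on $\{0,\dots,m\}$, then $\tilde O(k^2\epsilon^{-2})$ points suffice for every $m$, whereas a Poisson number with mean $m$ requires $\Omega(m)$. The extra factor $k$ cannot be removed in general: for the expected cost of the best of $p\ge c\log(2k)$ random points, the optimal size is $\tilde\Theta(pk^2\epsilon^{-2})$.

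## 1 Introduction

We determine, up to a factor $k$ and logarithms, the size of Euclidean coresets for every way of discounting outliers by rank. In clustering with outliers, the cost $\mathrm{cost}^{(m)}(X,C)$ of a set $C$ of $k$ centers is the sum of $\mathrm{dist}(x,C)^z$ over all but the $m$ furthest points of $X\subset\mathbb R^d$. The cases $z=1,2$ are robust $k$-Median and $k$-Means. This objective presumes that $m$ is known exactly: one point is ignored, and the next counts in full.

**Soft Trimming.** If $m$ is uncertain, it is natural to put a prior on it and minimize $\mathbb E_T\,\mathrm{cost}^{(T)}(X,C)$. Let $d_1\ge\dots\ge d_n$ be the distances from the points of $X$ to $C$. The expectation equals
$$\mathrm{cost}_w(X,C)=\sum_{i=1}^n w_i\,d_i^z\tag{1}$$
with $w_i=\Pr[T<i]$. We study (1) for an arbitrary infinite sequence $0\le w_1\le w_2\le\cdots$ that is not identically zero. Such objectives are L-statistics. Maurer et al. [MPPP21] proposed them for robust $k$-Means as a gentler alternative to a hard cutoff.

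**Coresets.** An $\epsilon$-coreset is a weighted subset of $X$ that preserves the cost of every center set within a factor $1\pm\epsilon$. Huang, Jiang, Lou and Wu [HJLW23] constructed coresets of size $O(m)+\mathrm{poly}(k/\epsilon)$ for $m$ outliers, and proved an $\Omega(m)$ lower bound. After several improvements [HLLW25, JL25, HJLW26], the optimal size is now known up to logarithmic factors [HLW26].

The coreset of [HJLW23] works for all budgets $t\le m$ at once. It therefore works for every prior on $\{0,\dots,m\}$. As far as we know, this is the only available route to coresets for (1), and it cannot give fewer than $\Omega(m)$ points. The lower bound, however, uses the sharpness of the cutoff. Is the term $m$ the price of having $m$ outliers, or the price of that sharpness? More generally, which feature of $w$ determines the coreset size?

### 1.1 Our Contributions

Let $N_w(k,\epsilon)$ be the supremum, over all datasets in all dimensions, of the size of a smallest $\epsilon$-coreset for (1). Define the *elasticity* of $w$ beyond rank $M$, and the *complexity* of $w$, by
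$$\kappa_M=\sup_{i\ge M}\frac{i\,w_{i+1}}{w_1+\dots+w_i},\qquad \Lambda_w(K)=\min_{M\ge1}\,(M+K\kappa_M),$$
where $\kappa_M=\infty$ if $w_M=0$. The elasticity compares a weight with the average of the preceding weights, so it is at least $1$. Throughout, $z\ge1$ is a constant, $0<\epsilon\le1/120$, and $\tilde O(f)=O(f\,\mathrm{polylog}f)$.

**Theorem 1.1.** For every $w$, $k$ and $\epsilon$,
$$\Omega\big(\Lambda_w(k\epsilon^{-2})\big)\le N_w(k,\epsilon)\le\tilde O\big(k\cdot\Lambda_w(k\epsilon^{-2})\big).$$
Moreover, $N_w(k,\epsilon)\le 2M+\tilde O(\kappa_Mk^2\epsilon^{-2z-2})$ for every $M\ge1$.

For fixed $k$, this determines the size up to logarithms for all $w$ and $\epsilon$. The following examples are computed in Appendix B.

| Objective | $\Lambda_w(K)$ |
|---|---|
| exactly $m$ outliers | $\Theta(m+K)$ |
| $T$ Poisson with mean $m$ | $\Theta(m+K)$ |
| $T$ uniform on $\{0,\dots,m\}$, or geometric with mean $m$ | $\Theta(K)$ |
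| $T$ uniform on $\{m_0,\dots,m\}$ | $\Theta(m_0+K)$ |
| the $m$ furthest points have weight $\lambda\le 1$, the rest weight $1$ | $\Theta(K+\min\{m,K/\lambda\})$ |
| best of $p$: $w_i=i^p-(i-1)^p$ | $\Theta(pK)$ |

In the third row the dependence on $m$ disappears. In the first row, the last bound of Theorem 1.1 recovers $O(m)+\mathrm{poly}(k/\epsilon)$; we do not improve on [HLW26] there.

In the last row, $\mathrm{cost}_w/n^p$ is the expected minimum of $\mathrm{dist}(x,C)^z$ over $p$ independent uniform points of $X$. This objective shows that the factor $k$ is needed.

**Theorem 1.2.** There is a constant $c=c(z)$ such that, for every integer $p\ge c\log(2k)$, the best-of-$p$ objective has $N_w(k,\epsilon)=\tilde\Theta(pk^2\epsilon^{-2})$.

Vanilla clustering at constant $\epsilon$ has coresets of size $\tilde O(k)$. So both ends of Theorem 1.1 are attained, although we do not locate every individual $w$ between them.

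Given a constant-factor approximate solution, the construction takes polynomial time. Without one, we obtain polynomial time at the price of a $\mathrm{polylog}\,n$ factor in the size (Appendix A).

### 1.2 Technical Overview

We write the cost as an integral, over radii $t$, of a convex function $W$ of the weight that is further than $t$ from the centers. This extends the integral formula used in [HJLW23]. Elasticity $\kappa$ means that a relative error $1/\kappa$ in that weight can change $W$ by a constant factor. Estimating the weight by independent sampling would therefore cost a factor $\kappa^2$, while we need $\kappa$.

**Handling Steep Weights.** We repeatedly match closest pairs and move weight along each pair in a random direction. Halving by matchings is a standard tool in discrepancy theory; see [Phi13]. The useful property here is that, at each scale, a center can be very close to only one long pair. Every other pair that matters contributes weight that is uncovered at a slightly smaller radius.

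We use this to show that, at each scale, the old and new distance profiles weakly majorize each other after a short shift. This controls every convex $W$ and gives a linear dependence on $\kappa$. A localization of the variance with a similar purpose appears in [HLW26].

**Handling Many Ranks.** Halving alone leaves points in each of $\log n$ dyadic ranges of ranks. To remove this factor we adapt the two-point coresets and colored groups of [BCJ+22, HJLW23], with ranks in place of distances. On all but $\tilde O(k)$ groups of ranks, it suffices to preserve the cost of one reference solution.

**Why $k^2$ Is Needed.** By abandoning a heavy cluster, a query raises the ranks of all closer points. Under steep weights this magnifies one chosen part of the dataset until it dominates the cost. We build $k/2$ such parts, each of which needs $\Omega(pk\epsilon^{-2})$ points.

### 1.3 Other Related Work

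**Coresets for Clustering.** Without outliers, the optimal Euclidean size is $\tilde\Theta(\min\{k^{(2z+2)/(z+2)}\epsilon^{-2},k\epsilon^{-z-2}\})$; see [CLSS22, HHLX26] and the references there. With outliers, the first coresets had size exponential in $k+m$ [FS12]. Fang, Huang and Yang [FHY25] remove the term $m$ for $k=1$ and $n\ge4m$, and for larger $k$ under assumptions on the clusters. We make no assumption on the data.

**Rank-Weighted Objectives.** Coresets for ordered $k$-Median [BJKW19] concern the opposite monotonicity, in which far points count more. Their size depends on $d$ and $n$. The uniform convergence bounds of [MPPP21] have additive error and assume bounded data.

## 2 Preliminaries

Datasets are multisets, and copies are treated as distinct points. A center set has between $1$ and $k$ points. We write $f\lesssim g$ for $f=O(g)$, with constants depending only on $z$.

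**Weighted Cost Functions.** Let $W:[0,\infty)\to[0,\infty)$ be the piecewise linear interpolation of $W(i)=w_1+\dots+w_i$. It is convex and nondecreasing, and $W(0)=0$. A weighted subset is a function $\mu:X\to\mathbb R_{\ge0}$, and its size is the size of its support. We identify $X$ with the unit weights. With $dt^z=zt^{z-1}dt$, put
$$u_\mu(t)=\mu\{x:\mathrm{dist}(x,C)>t\},\qquad \mathrm{cost}(\mu,C)=\int_0^\infty W(u_\mu(t))\,dt^z .$$
For unit weights this is (1). If $w_i=\Pr[T<i]$, then $W(x)=\mathbb E(x-T)^+$, so the cost is the expectation of the weighted robust cost of [HJLW23]. An *$\epsilon$-coreset* is a $\mu$ with $\mathrm{cost}(\mu,C)\in(1\pm\epsilon)\,\mathrm{cost}(X,C)$ for all $C$. We often use
$$\int_0^\infty W(u_\mu(\lambda t))\,dt^z=\lambda^{-z}\mathrm{cost}(\mu,C),\qquad \tau^zW(u_\mu(\tau))\lesssim\int_{\tau/2}^{\tau}W(u_\mu(t))\,dt^z.\tag{2}$$

**Fact 2.1.** Let $\kappa=\kappa_M<\infty$.

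1. For $\lambda\ge1$, we have $W(\lambda x)\ge\lambda W(x)$. If $x\ge M$, then also $W(\lambda x)\le\lambda^\kappa W(x)$.
2. If $x,x'\ge0$, $|x'-x|\le y$ and $H\ge\max\{M,\kappa y\}$, then $|W(x')-W(x)|\le\frac{2\kappa y}{H}\,(W(x)+W(H))$.

*Proof.* The first inequality is convexity. The ratio $xW'(x)/W(x)$ is nonincreasing on each interval $(i,i+1)$, so it is at most $\kappa$ beyond $M$. Integrating gives the second inequality. For item 2, let $B=\max\{x,H\}$. By convexity,
$$|W(x')-W(x)|\le W(B+y)-W(B)\le(e^{\kappa y/H}-1)W(B),$$
and $e^s-1\le2s$ on $[0,1]$. ∎

**Fact 2.2** (weak majorization; see [MOA11])**.** Let $\alpha_1\ge\dots\ge\alpha_q\ge0$ and $\beta_1\ge\dots\ge\beta_q\ge0$. If $\sum_{j\le l}\alpha_j\le\sum_{j\le l}\beta_j$ for all $l$, then $\sum_jW(\alpha_j)\le\sum_jW(\beta_j)$.

Call a random vector $\Xi$ *subgaussian* if $\mathbb Ee^{\langle\theta,\Xi\rangle}\le e^{O(\|\theta\|^2)}$ for all $\theta$. Then $\Pr[|\langle\theta,\Xi\rangle|>\lambda\|\theta\|]\le2e^{-\Omega(\lambda^2)}$.

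**Theorem 2.3** (Gram–Schmidt walk [BDGL18, Theorem 1.3])**.** Given vectors $\xi_e$ of Euclidean norm at most $1$, one can sample signs $\sigma_e\in\{\pm1\}$ in polynomial time such that $\sum_e\sigma_e\xi_e$ is subgaussian.

## 3 Coresets for Clustering with Soft Trimming

**Theorem 3.1.** Let $\kappa=\kappa_M<\infty$. Given $X$ and any center set $A$, Algorithm 2 computes in polynomial time a weighted subset $\mu$ of size
$$2M+\big(\kappa k^2\epsilon^{-2}+\min\{kM,\ \kappa k^2\epsilon^{-2z-2}\}\big)\cdot\mathrm{polylog}(\kappa k/\epsilon).$$
With probability at least $0.9$, for every center set $C$,
$$|\mathrm{cost}(\mu,C)-\mathrm{cost}(X,C)|\lesssim\epsilon\,\big(\mathrm{cost}(X,C)+\mathrm{cost}(X,A)\big).$$

**Remark 3.2.** Moving each center to its nearest data point at most doubles every distance. So the best center set $A\subseteq X$ is a $2^z$-approximation. Using this $A$ and rescaling $\epsilon$ gives both upper bounds of Theorem 1.1. The upper bound of Theorem 1.2 follows from $\kappa_p\le2p$ (Appendix B). In the proof we may assume that $\epsilon$ is below a small constant depending on $z$.

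### 3.1 Layers, Groups and Compression

Let $\Phi=\mathrm{cost}(X,A)$. Partition $X$ into clusters $X_i$ by the nearest center $a_i\in A$. Order the points as $x_1,\dots,x_n$ so that $r_i=\mathrm{dist}(x_i,A)$ is nonincreasing, and put $r_i=0$ for $i>n$. Then $r_i^zW(i)\le\Phi$. A *prefix* is a set $\{x_1,\dots,x_i\}$.

Write $v_\mu(t)=\mu\{x:\mathrm{dist}(x,A)>t\}$. By the triangle inequality,
$$\mathrm{dist}(a_i,C)>2t\quad\Longrightarrow\quad\mu(X_i)\le u_\mu(t)+v_\mu(t).\tag{3}$$

**Layers.** Let $P=2^b$ be the least power of two that is at least $(4\kappa k/\epsilon)^{3(z+1)}$. Put $\eta=P^{-1/(z+1)}$ and $\delta=\epsilon/(kb)$.

For $j\ge0$, let $U_j=2^{j+1}M$. *Layer $j$* is $\{x_i:U_j<i\le U_{j+1}\}$; empty layers are ignored. A cluster is *large* for layer $j$ if $|X_i|\ge4PU_j$, and *small* if $|X_i|\le U_j/P$. The layer is *critical* if $j<b$, or if some cluster is neither large nor small for it. There are $O(kb)$ critical layers.

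**Groups.** Define
$$\gamma_j=\int_{r_{U_{j+1}}}^{r_{U_j}}W(v_X(t))\,dt^z,\qquad\hat\gamma_j=\gamma_j+\dots+\gamma_{j+b}.$$
Then $\sum_j\gamma_j\le\Phi$ and $\sum_j\hat\gamma_j\le(b+1)\Phi$. A noncritical layer is *heavy* if $\hat\gamma_j>\delta\Phi$. Split the other noncritical layers greedily into *groups* of consecutive layers, each with $\sum\hat\gamma_j\le\delta\Phi$.

Heavy layers and groups are called *pieces*. Their number is $J\lesssim kb+b/\delta\lesssim kb^2/\epsilon$. By the choice of $P$,
$$2\kappa k/P\le\eta\le1/4,\qquad J\eta\lesssim\epsilon.\tag{4}$$

For a piece $Q$, let $\gamma(Q)$ and $\hat\gamma(Q)$ be the sums of $\gamma_j$ and $\hat\gamma_j$ over its layers. Each cluster is large for all these layers or small for all of them. Let $Y_Q$ be the set of points of $Q$ in large clusters. Set $q(Q)=1$ for a group. For a heavy layer, set
$$q(Q)=\Big\lceil\min\Big\{\frac b\epsilon,\ \max\Big\{\frac{\hat\gamma(Q)}{\delta\Phi},\ \epsilon^{-1/2}\Big\}\Big\}\Big\rceil .$$
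These choices give
$$\frac{\hat\gamma(Q)}{q(Q)}\le\delta\Phi+\frac\epsilon b\hat\gamma(Q),\qquad\sum_Qq(Q)^2\lesssim\frac J\epsilon+\frac b\epsilon\cdot\frac b\delta\lesssim\frac{kb^3}{\epsilon^2}.\tag{5}$$

**Compression.** The *depth* $\mathrm{dep}_\mu(x)$ is the smaller of two weights: that of the prefix ending at $x$, and that of the cluster of $x$. The *load* of a set $Y$ is $\sum_{x\in Y\cap\,\mathrm{supp}\,\mu}\mu(x)/\mathrm{dep}_\mu(x)$.

Given disjoint pairs $e=(x_e,y_e)$ and signs $\sigma_e$, define
$$s_e=\min\{\mu(x_e),\mu(y_e)\},\qquad\mu^\sigma=\mu+\sum_e\sigma_es_e(\mathbf 1_{y_e}-\mathbf 1_{x_e}).$$

> **Algorithm 1:** $\mathrm{Compress}(\mu,Y,N_0)$.
> While $N=|Y\cap\mathrm{supp}\,\mu|$ exceeds $N_0$, perform the following *round*.
> 1. Let $Y'$ be the $\lceil N/2\rceil$ points of $Y\cap\mathrm{supp}\,\mu$ with the smallest values of $\mu(x)/\mathrm{dep}_\mu(x)$.
> 2. While more than $k$ points of $Y'$ are unmatched, match a closest pair among them.
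> 3. Let $L=\lceil\log_2N\rceil+1$. Let $\chi(x)$ be the indicator vector of the $L$ dyadic intervals of the ordered set $Y'$ that contain $x$. Sample $\sigma$ by Theorem 2.3 for the vectors
> $$\xi_e=\frac12\Big(\mathbf 1_e,\ \frac{s_e}{\max_{e'}s_{e'}}\cdot\frac{\chi(y_e)-\chi(x_e)}{\sqrt L}\Big).$$
> 4. Replace $\mu$ by whichever of $\mu^\sigma$ and $\mu^{-\sigma}$ has smaller support.

Each pair loses a point in at least one of $\mu^{\pm\sigma}$. So if $N_0\ge10k$, every round removes at least $N/10$ points. Integer weights on $Y$ remain integers.

### 3.2 Proof of Theorem 3.1

**Coreset Construction Algorithm.** Let $N(\Theta,q)$ be the least integer $N\ge100$ with $N/\log^3N\ge c_2\Theta\kappa kq^2$, where $c_2$ is a large constant. Let $\Theta^*=k+8\cdot(\text{number of critical layers})=O(kb)$.

> **Algorithm 2.** Start with unit weights $\mu$ on $X$.
> 1. Process the pieces $Q$ with $Y_Q\ne\emptyset$ in increasing order of rank.
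>    - If $Q$ is a group, move all the weight of $Y_Q$ to its first and last points. Split it so that $\mathrm{cost}(\mu,A)$ is unchanged.
>    - If $Q$ is a heavy layer, run $\mathrm{Compress}(\mu,Y_Q,N(1,q(Q)))$.
> 2. Let $Y^*$ consist of the points $x_i$ with $i>2M$ that lie in no $Y_Q$. Run $\mathrm{Compress}(\mu,Y^*,\min\{N_{\rm I},N_{\rm II}\})$, where
> $$N_{\rm I}=\max\{4\Theta^*M,\ N(\Theta^*,\lceil\epsilon^{-1}\rceil)\},\qquad N_{\rm II}=N(\Theta^*,\lceil\epsilon^{-z-1}\rceil).$$

The split for a group exists by continuity. Putting all the weight on the first point cannot decrease the cost of $A$, and putting it all on the last point cannot increase it.

**Error Analysis.** We use two lemmas, proved in Sections 3.3 and 3.4.

**Lemma 3.3** (compression)**.** Let $\Theta\ge1$. Suppose that $Y$ has load at most $\Theta$ after any redistribution of weight within $Y$ that changes each prefix weight and cluster weight by at most a factor $2$. Let $q_0\ge2^{z+2}$ be an integer, and let $N_0\ge N(\Theta,q_0)$. With probability at least $1-N_0^{-2}$, the run of $\mathrm{Compress}(\mu,Y,N_0)$ has the following properties.

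(a) Each round can be assigned an integer $q\ge q_0$, with $\sum_{\rm rounds}(q_0/q)^{1/(z+1)}\lesssim1$, such that the following holds. If the round turns $\nu$ into $\nu'$, then for all $C$ and all $\tau>0$,
$$\Big|\int_\tau^{2\tau}\big(W(u_{\nu'})-W(u_\nu)\big)dt^z\Big|\lesssim\frac{\tau^z}q\Big(W(u_\nu(\tau/8))+W(v_\nu(\tau/8))+W(M)\Big).\tag{6}$$
The term $W(M)$ can be omitted if all points of $Y'$ have depth at least $2M$. This is the case when $N_0\ge4\Theta M$ and the weights on $Y$ are integers.

(b) No prefix weight ever differs from its initial value by more than $H/(2\kappa q_0^2)$, where $H$ is the weight of the prefix ending at the last point of $Y$.

Consider a heavy layer with ranks in $(U,2U]$. The set $Y_Q$ has weight at most $U$. Its points always have depth at least $U\ge2M$, because the first $U$ points have total weight $U$ and each large cluster has at least $U$ untouched points beyond the layer. So Lemma 3.3 applies with $\Theta=1$ and without the term $W(M)$.

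**Lemma 3.4** (pieces)**.** Assume that the conclusion of Lemma 3.3 holds for all heavy layers, and fix $C$. Let $\mu$ and $\mu'$ be the weights before and after processing a piece $Q$. Put $Z=\mathrm{cost}(\mu,C)+\Phi$. Then
$$|\mathrm{cost}(\mu',C)-\mathrm{cost}(\mu,C)|\lesssim\eta Z+\hat\gamma(Q)/q(Q).$$
For all but $O(kb)$ pieces, the left side is also $O(\eta Z+\epsilon\gamma(Q))$.

*Proof of Theorem 3.1.* The output consists of $x_1,\dots,x_{2M}$, at most two points per group, and the survivors of the calls to Compress. The size bound follows from (5). There are at most $J+1$ calls, each with $N_0\ge c_2\kappa k/\epsilon$. So their failure probabilities in Lemma 3.3 sum to at most $0.1$.

*Step 1.* Fix $C$. Let $Z_{\max}$ be the largest value of $\mathrm{cost}(\mu,C)+\Phi$ before or after any piece. By Lemma 3.4, (4) and (5), the absolute changes in cost sum to
$$O\Big(J\eta Z_{\max}+\epsilon\Phi+kb\,\delta\Phi+\frac\epsilon b\sum_Q\hat\gamma(Q)\Big)=O(\epsilon Z_{\max}).$$
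It follows that $Z_{\max}\le2(\mathrm{cost}(X,C)+\Phi)$, so this step has the required error.

*The load in Step 2.* The weight of $X_i$ changes only in pieces for which $X_i$ is large. These pieces have total weight at most $|X_i|$. Hence, throughout Step 1,
$$\mu(X_i)\le2|X_i|.\tag{7}$$
Let $\nu$ be a redistribution within $Y^*$ as in Lemma 3.3. The points whose depth is their cluster weight contribute at most $k$ to the load.

These include all points of $Y^*$ that lie in pieces. Indeed, if the piece starts after rank $U$, then such a point has prefix weight at least $U/2$ and, by (7), cluster weight at most $4U/P$.

The remaining points lie in critical layers. Critical layer $j$ has weight at most $4U_j$ and prefix weights at least $U_j/2$, so it contributes at most $8$ more. Thus the load is at most $\Theta^*$.

*Step 2 with $N_{\rm I}$.* The weights on $Y^*$ are integers, so (6) holds without $W(M)$. Sum it over all $\tau\in2^{\mathbb Z}$ and use (2). A round changes the cost of $C$ by $O(1/q)\,(\mathrm{cost}(\nu,C)+\mathrm{cost}(\nu,A))$, and $\sum1/q\lesssim\epsilon$.

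*Step 2 with $N_{\rm II}$.* Each matched pair was a closest pair among at least $k+1$ points, two of which share a cluster. Its length is therefore at most $2r_{2M}$. Put $\theta=q^{-1/(z+1)}$ and $t_1=2r_{2M}/\theta$.

For $t\ge t_1$, both $u_\nu(t)$ and $u_{\nu'}(t)$ lie between $u_\nu((1+\theta)t)$ and $u_\nu((1-\theta)t)$. By (2), these radii contribute an error $O(\theta)\,\mathrm{cost}(\nu,C)$.

For smaller radii, sum (6) over $\tau=t_1/2,t_1/4,\dots$. The terms $W(M)$ contribute $O(t_1^zW(M)/q)=O(\theta)\,\mathrm{cost}(\nu,A)$. So a round has error $O(\theta)\,(\mathrm{cost}(\nu,C)+\mathrm{cost}(\nu,A))$, and $\sum\theta\lesssim\epsilon$.

In both cases, apply the bound for each round to $C$ and to $A$. The sum $\mathrm{cost}(\nu,C)+\mathrm{cost}(\nu,A)$ then grows by a factor $1+O(\epsilon)$ in total, and the theorem follows. ∎

### 3.3 Proof of Lemma 3.3: Error Analysis of Compression

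We first need a covering bound. Bounds of this kind are standard [Zha02, CLSS22]. We include a proof because we need all scales at once.

**Lemma 3.5.** Let $Y'$ have at most $N$ points, where $N\ge2$, and let $0<\alpha<1$. Let $D_{C,\tau}(x)$ be $\mathrm{dist}(x,C)/\tau$ clipped to $[1/2,3]$. The vectors $(D_{C,\tau}(x))_{x\in Y'}$, over all $C$ and $\tau>0$, have an $\ell_\infty$ cover of radius $\alpha$ and size $\exp(O(k\alpha^{-2}\log(N/\alpha)))$.

*Proof.* It suffices to treat one center $c$ and then take coordinatewise minima. The vector is constant unless some $y\in Y'$ is within $3\tau$ of $c$. In that case put $\hat x=(x-y)/(6\tau)$, so that $\|\hat c\|\le1/2$. Points with $\|\hat x\|>1$ have value $3$.

Let $\beta=\alpha/200$, and start from $h=0$. While some $x\in Y'$ with $\|\hat x\|\le1$ has $|\langle\hat x,\hat c-h\rangle|>\beta$, add $\pm\beta\hat x$ to $h$, with the sign of this inner product. Each step decreases $\|\hat c-h\|^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ steps. At the end, for all $x$ with $\|\hat x\|\le1$,
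$$\frac{\mathrm{dist}(x,c)^2}{36\tau^2}=\big(\|\hat x\|^2-2\langle\hat x,h\rangle\big)+\|\hat c\|^2\pm2\beta.$$
Round both summands to multiples of $\beta$, and clip the first to $[-1,1]$. This determines $D_{\{c\},\tau}(x)$ up to $\alpha$.

There are $\exp(O(\alpha^{-2}\log N))$ choices of $y$, of the list of signed points forming $h$, and of the rounded $\|\hat c\|^2$. Given these, the first summand is a fixed multiple of $\tau^{-2}$ for each $x$. Its rounded value and the condition $\|\hat x\|\le1$ are therefore monotone in $\tau$. So varying $\tau$ produces only $O(N/\alpha)$ vectors. ∎

The next lemma is the source of the linear dependence on $\kappa$.

**Lemma 3.6** (one halving)**.** Let $Y'$ have at most $N$ points. Match pairs in $Y'$ successively, each time taking a closest unmatched pair. Let $\sigma$ be a subgaussian sign vector, and let $2^{z+2}\le q\le N$ be an integer.

Given $C$ and $\tau$, call a pair *live* if it has an endpoint further than $\tau/2$ from $C$. Let $s$ be the largest $s_e$ of a live pair. With probability at least $1-N^{-3}$, for both $\mu'=\mu^{\pm\sigma}$ and all $C$ and $\tau$,
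$$\Big|\int_\tau^{2\tau}\big(W(u_{\mu'})-W(u_\mu)\big)dt^z\Big|\lesssim\frac{\tau^z}q\,W\big(u_\mu(\tau/8)+c_1kq^2s\log^3N\big),$$
where $c_1$ is a constant. If no pair is live, the left side is zero.

*Proof.* Call a live pair *exceptional* if it has an endpoint within $\tau/8$ of $C$. Its length exceeds $3\tau/8$. Two exceptional pairs cannot have such endpoints at the same center: these endpoints would be within $\tau/4$ of each other, and both were unmatched when the earlier pair was chosen. So there are at most $k$ exceptional pairs. With $B=u_\mu(\tau/8)+ks$, it follows that
$$u_\mu(\tau/2)\le B,\qquad u_{\mu'}(\tau/2)\le B.\tag{8}$$

*Discretization.* Let
$$f=q\cdot\frac{D_{C,\tau}^z-1}{2^z-1}.$$
Thus $f=0$ at distance $\tau$, $f=q$ at distance $2\tau$, and $f=-q2^{-z}$ at distances up to $\tau/2$. Let $I\ge1$ be the largest integer with $2^{I+1}\le q2^{-z}$.

By Lemma 3.5, there are functions $f_0,\dots,f_I$ on $Y'$, with $f_0$ integer-valued, such that
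$$f\le f_0\le f+2\le f_i\le f+2^{i+1}\qquad(1\le i\le I).$$
Each $f_i$ belongs to a family of size $\exp(O(kq^24^{-i}\log N))$ that does not depend on $C$, $\tau$ or $\sigma$.

Outside $Y'$, put $f_0=\lceil f\rceil$. For $j\ge1$, let $u_j=\mu\{f_0\ge j\}$ and $u'_j=\mu'\{f_0\ge j\}$. A point with $f_0\ge1$ is further than $\tau/2$ from $C$. So by (8), all these numbers are at most $B$.

*Chaining.* Fix $1\le l\le q$. Let $g_i$ be $f_i$ clipped to $[0,l]$, and let $g_{I+1}=0$. Then
$$\sum_{j=1}^l(u'_j-u_j)=\pm\sum_e\sigma_es_e\big(g_0(y_e)-g_0(x_e)\big).$$
Let $E_l$ be the set of live pairs having an endpoint with $f_0<l$. On any other pair, each $g_i$ takes the same value at both endpoints.

Every nonexceptional pair in $E_l$ has an endpoint that is counted in $u_\mu(\tau/8)$ but not in $u_l$. Therefore
$$\sum_{e\in E_l}s_e\le B-u_l.$$

Write $g_0=\sum_{i=0}^I\Delta_i$, where $\Delta_i=g_i-g_{i+1}$ satisfies $|\Delta_i|\lesssim2^i$. The vector $\big(s_e(\Delta_i(y_e)-\Delta_i(x_e))\big)_e$ has norm $O(2^i\sqrt{s(B-u_l)})$. It is one of $\exp(O(kq^24^{-i}\log N))$ possible vectors.

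By a union bound, with probability at least $1-N^{-3}$, each such vector has inner product with $\sigma$ at most $O(q2^{-i}\sqrt{k\log N})$ times its norm in absolute value. Sum over the $O(\log N)$ values of $i$ and apply the AM–GM inequality. For all $C$, $\tau$ and $l$,
$$\Big|\sum_{j=1}^l(u'_j-u_j)\Big|\le O\Big(\sqrt{kq^2s\,(B-u_l)\log^3N}\Big)\le B^+-u_l,\tag{9}$$
where $B^+=u_\mu(\tau/8)+c_1kq^2s\log^3N\ge B$.

*Majorization.* Put $u_0=u'_0=B^+$. We claim that, for $0\le l\le q$,
$$\sum_{j=1}^lu'_j\le\sum_{j=0}^{l-1}u_j\qquad\text{and}\qquad\sum_{j=1}^lu_j\le\sum_{j=0}^{l-1}u'_j.$$
The first inequality follows directly from (9). So does the second when $u'_l\le u_l$. Otherwise $u_l<u'_l\le u'_{l-1}$, and the second follows from the case $l-1$. Fact 2.2 now gives
$$\Big|\sum_{j=1}^qW(u'_j)-\sum_{j=1}^qW(u_j)\Big|\le W(B^+).$$

Finally, a change of variables gives
$$\int_\tau^{2\tau}W(u_\mu)\,dt^z=\frac{(2^z-1)\tau^z}{q}\int_0^qW(\mu\{f>y\})\,dy.$$
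For $j-1\le y<j$, we have $u_{j+2}\le\mu\{f>y\}\le u_j$. So the last integral is within $2W(B)$ of $\sum_{j=1}^qW(u_j)$. The same holds for $\mu'$, which proves the lemma. ∎

*Proof of Lemma 3.3.* Consider a round that starts from $\nu$ with load at most $\Theta$, and put $R=N/(2\Theta)$. Every $x\in Y'$ satisfies
$$\nu(x)\le\mathrm{dep}_\nu(x)/R.\tag{10}$$
If the weights are integers and $N\ge4\Theta M$, this gives $\mathrm{dep}_\nu(x)\ge2M$. The first block of the vectors $\xi_e$ shows that $\sigma$ is subgaussian.

Each probabilistic bound below fails with probability $O(N^{-3})$. Since $N$ decreases geometrically, the total failure probability is at most $N_0^{-2}$.

*The load stays bounded.* Let $S$ be a prefix or a cluster. By (10), each pair with exactly one endpoint in $S$ has $s_e\le\nu(S)/R$. These $s_e$ sum to at most $\nu(S)$. So $\nu(S)$ changes by $O(\nu(S)\sqrt{\log N/R})$. This holds for all $S$ simultaneously, because they have $O(N)$ distinct traces on $Y'$.

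For large $c_2$, the relative changes sum to at most $1/4$ over all rounds. By induction, the load is at most $\Theta$ in every round.

*Part (b).* The trace of a prefix on $Y'$ is a disjoint union of at most $L$ dyadic intervals. So the second block of the $\xi_e$ shows that every prefix weight changes by $O(\max_es_e\cdot\log^{3/2}N)$. By (10), $\max_es_e\le H/R$. The sum over all rounds is $O(\Theta H\log^{3/2}N_0/N_0)$, which is at most $H/(2\kappa q_0^2)$ for large $c_2$.

*Part (a).* Apply Lemma 3.6 with
$$q=\Big\lfloor\sqrt{R/(2c_1\kappa k\log^3N)}\Big\rfloor.$$
Then $q_0\le q\le N$. Read from the last round backwards, the quantity under the root grows geometrically. This gives the bound on $\sum(q_0/q)^{1/(z+1)}$.

Fix $C$ and $\tau$, and let $G=\max\{u_\nu(\tau/8),v_\nu(\tau/8)\}$. Take a live pair with $s_e=s$, and let $x$ be an endpoint further than $\tau/2$ from $C$. There are two cases.

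- If $\mathrm{dist}(x,A)>\tau/8$, then $v_\nu(\tau/8)$ is at least the prefix weight of $x$.
- Otherwise, the center of the cluster of $x$ is further than $3\tau/8$ from $C$, and (3) applies with $t=\tau/8$.

In both cases $G\ge\mathrm{dep}_\nu(x)/2\ge Rs/2$. Hence $c_1kq^2s\log^3N\le G/\kappa$. By Fact 2.1,
$$W\big((1+1/\kappa)G\big)\le e\,W(\max\{G,M\}).$$
This proves (6). If the depth of $x$ is at least $2M$, then $G\ge M$, and the term $W(M)$ is not needed. ∎

### 3.4 Proof of Lemma 3.4: Error Analysis of Pieces

Let $Q$ have ranks in $(U,U']$, with $Y_Q\ne\emptyset$. Let $\nu$ denote $\mu$, $\mu'$, or the weights between two rounds. Call the endpoints of the rank intervals of pieces and critical layers *boundaries*. Weight moves only within pieces, and pieces are processed in order. This gives three properties.

- For every boundary $V\le n$, the first $V$ points have weight $V$. All points beyond rank $U'$ have weight $1$.
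- For $t<r_U$, we have $v_\mu(t)=v_X(t)$ and $v_\nu(t)\ge U$. Also, $v_\nu=v_\mu$ outside $[r_{U'},r_U)$.
- Each large cluster has weight at least $PU'$. By (7), the small clusters have total weight at most $2kU/P$.

For a heavy layer, Lemma 3.3(b) gives $|v_\nu-v_\mu|\le\epsilon U/\kappa$. By Fact 2.1(2) with $H=U$,
$$W(v_\nu(t))=(1\pm O(\epsilon))\,W(v_X(t))\qquad(t<r_U).\tag{11}$$
For a group, the cost of $A$ is unchanged. So for both kinds of pieces,
$$|\mathrm{cost}(\mu',A)-\mathrm{cost}(\mu,A)|\lesssim\epsilon\gamma(Q).\tag{12}$$
In particular, $\mathrm{cost}(\nu,A)\lesssim\Phi$ throughout Step 1.

**Small and Large Radii.** Let $D$ be the maximum of $\mathrm{dist}(a_i,C)$ over the large clusters. Put $t_0=\max\{D,r_{PU'}\}$ and $H=PU'/2$.

By (3), $\max\{u_\mu(t),v_\mu(t)\}\ge H$ for $t<D/2$. Together with $r_{PU'}^zW(H)\le\Phi$, this gives $t_0^zW(H)\lesssim Z$. Since $|u_{\mu'}-u_\mu|\le U'$, Fact 2.1(2) and (4) yield
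$$\int_0^{64t_0}|W(u_{\mu'})-W(u_\mu)|\,dt^z\lesssim\frac\kappa PZ\le\eta Z.\tag{13}$$
For $t\ge D+r_U$, all of $Y_Q$ is within distance $t$ of $C$, so $u_{\mu'}(t)=u_\mu(t)$.

If $t_0\ge r_U$, the whole error is therefore $O(\eta Z)$, and both bounds hold. From now on assume $t_0<r_U$. Only radii below $2r_U$ then matter.

**The Bound for Every Piece.** Put
$$\Gamma=\int_{r_{PU'}}^{r_U}W(v_X)\,dt^z\le\hat\gamma(Q).$$
Let $2t_0\le t<2r_U$. A point of a large cluster that is within $t/2$ of $A$ is within $t$ of $C$. Hence
$$u_\nu(t)\le v_\nu(t/2)+2kU/P\le(1+1/\kappa)\,v_\nu(t/2),$$
and so
$$W(u_\nu(t))\le e\,W(v_\nu(t/2)).\tag{14}$$

For a group, $\int_{r_{PU'}}^{r_U}W(v_\nu)\,dt^z=\Gamma$ for both $\nu=\mu$ and $\nu=\mu'$. By (13) and (14), the error is $O(\eta Z+\Gamma)$.

For a heavy layer, apply (6) at the scales $\tau=r_U,r_U/2,\dots$ that are at least $32t_0$. The remaining radii are covered by (13). By (14), (11) and (2), one round has error at scale $\tau$ at most
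$$O\Big(\frac1q\int_{\tau/32}^{\tau/16}W(v_X)\,dt^z\Big).$$
Summing over scales and rounds gives $O(\Gamma/q(Q))$.

In both cases,
$$|\mathrm{cost}(\mu',C)-\mathrm{cost}(\mu,C)|\lesssim\eta Z+\Gamma/q(Q),\tag{15}$$
which proves the first bound.

**Colored Pieces.** Let $\mathcal D$ consist of the at most $2k$ numbers $\mathrm{dist}(a,C)$ for $a\in A$ and $\mathrm{dist}(c,A)$ for $c\in C$. Let $U^-$ be the largest boundary that is at most $U/P$. It exists because the first $b$ layers are critical.

Call $Q$ *colored* if $v_X(\rho/4)$ or $v_X(\rho/\eta)$ lies in $(U^-,P^2U']$ for some $\rho\in\mathcal D$.

A number $V$ lies in this interval for only $O(b)$ pieces. Among such pieces with $U<V$, all but one have $U'\in[V/P^2,V)$. Those with $U\ge V$ have $U\in[V',PV')$, where $V'$ is the least boundary that is at least $V$. So there are $O(kb)$ colored pieces.

**Uncolored Pieces.** Let $Q$ be uncolored. Call $\rho\in\mathcal D$ *far* if $v_X(\rho/4)\le U^-$; then $\rho\ge4r_U$. Call it *close* if $v_X(\rho/\eta)>P^2U'$; then $\rho<\eta r_{PU'}$.

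Suppose some $\rho$ is neither far nor close. Then $v_X(\rho/\eta)\le U^-$, so $r_U\le\rho/\eta$. Also $v_X(\rho/4)>P^2U'$. Therefore
$$\Gamma\le r_U^zW(PU')\le\frac{\rho^zW(P^2U')}{\eta^zP}\lesssim\eta\Phi,$$
and (15) gives the second bound.

Now suppose every $\rho$ is far or close. Since $D<r_U$, the number $D$ is close, and $t_0=r_{PU'}$. We claim that, for $t_0\le t\le2r_U$,
$$v_\nu((1+\eta)t)-U/P\ \le\ u_\nu(t)\ \le\ v_\nu((1-\eta)t)+2kU/P.$$
The upper bound holds because $D\le\eta t$.

For the lower bound, consider a point $x$ with $\mathrm{dist}(x,A)>(1+\eta)t$ that is within $t$ of some $c\in C$. Then $\rho=\mathrm{dist}(c,A)>\eta t$, so $\rho$ is far. Hence $\mathrm{dist}(x,A)\ge\rho-t>\rho/4$, and $x$ is among the first $U^-$ points. These points have weight $U^-\le U/P$. This proves the claim.

By Fact 2.1(2) with $H=U$, and by (4),
$$|W(u_\nu(t))-W(v_\nu(t))|\le W(v_\nu((1-\eta)t))-W(v_\nu((1+\eta)t))+O(\eta)\big(W(v_\nu((1-\eta)t))+W(U)\big).$$
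By (2), the right side integrates to $O(\eta\Phi)$ over $[t_0,2r_U]$. Apply this to $\nu=\mu$ and to $\nu=\mu'$. Since $v_\mu=v_{\mu'}$ outside this interval, combining with (13) gives
$$\mathrm{cost}(\mu',C)-\mathrm{cost}(\mu,C)=\mathrm{cost}(\mu',A)-\mathrm{cost}(\mu,A)\pm O(\eta Z).$$
The second bound now follows from (12). ∎

## 4 Lower Bounds

Both proofs exhibit two center sets that have the same cost on a too-small coreset, but whose costs on $X$ have ratio below $1-2\epsilon$. This contradicts the coreset property.

As in [CLSS22], we use orthonormal vectors $\mathbf e_l$. The normalized sum of $g$ of them is at distance $\sqrt{2-2/\sqrt g}$ from those $g$ vectors, and at distance $\sqrt2$ from the others. For $z\ge1$,
$$2^{z/2}-(2-2/\sqrt g)^{z/2}\ge2^{z/2}/(2\sqrt g).\tag{16}$$

**Theorem 4.1.** For every $w$, we have $N_w(k,\epsilon)=\Omega(\Lambda_w(k\epsilon^{-2}))$.

*Proof.* Let $K=k\epsilon^{-2}$ and $\Lambda=\Lambda_w(K)$. If this is infinite, let $\Lambda$ be an arbitrarily large number. Put $M=\lfloor\Lambda/2\rfloor$. By the definition of $\Lambda_w$, we have $\kappa_M\ge\Lambda/(2K)$. So there is an $i\ge M$ with
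$$w_{i+1}>0\qquad\text{and}\qquad W(i)\le3Ki\,w_{i+1}/\Lambda.$$
(If $w_M=0$, take the last $i$ with $w_i=0$.)

Let $g=\lfloor(20\epsilon)^{-2}\rfloor\ge2$ and $\lambda=1/(g\epsilon^2)$, so that $1\le\lambda=O(1)$. Let $s=\lceil\lambda i/M\rceil$ and $N=\lfloor i/s\rfloor+kg$. The dataset has $s$ copies of each of $\mathbf e_1,\dots,\mathbf e_N$.

Its size $n=Ns$ satisfies $n-kgs\le i$ and $n-i\ge kgs/2\ge Ki/\Lambda$. By convexity, $W(n)\ge W(i)+(n-i)w_{i+1}$. Hence $W(n)>0$, and
$$W(n-kgs)\le W(i)\le\tfrac34W(n).$$

Suppose a coreset misses $kg$ of the $N$ locations. Split these into $k$ sets of size $g$, and let $C_1$ consist of their normalized sums. Let $C_0=\{\mathbf e_{N+1}\}$. Every coreset point is at distance $\sqrt2$ from both $C_0$ and $C_1$.

On $X$, the cost of $C_0$ is $2^{z/2}W(n)$. By (16), the cost of $C_1$ is smaller by a fraction at least $1/(8\sqrt g)>2\epsilon$. This is a contradiction. So the coreset has more than $i/s\ge M/(2\lambda)=\Omega(\Lambda)$ points. ∎

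**Theorem 4.2.** Let $W(i)=i^p$ for integers $i$, where $p\ge c\log(2k)$ is an integer and $c=c(z)$ is large. Then $N_w(k,\epsilon)=\Omega(pk^2\epsilon^{-2})$.

*Proof.* For $k=1$, use Theorem 4.1 and $\kappa_M\ge p$. Otherwise, put $k'=\lfloor k/2\rfloor$, $g=\lfloor(60\epsilon)^{-2}\rfloor\ge4$ and $N=2pk'g$. For $1\le j\le k'$, let
$$m_j=2^jN,\qquad V_j=m_1+\dots+m_j,\qquad n_j=V_j+m_j,\qquad\rho_j=n_j^{-p/z}.$$
Then $n_j\le3m_j$ and $n_{j+1}\ge2n_j$. For large $c$, it follows that $\rho_{j+1}\le\rho_j/4$.

Choose origins $o_1,\dots,o_{k'}$ at pairwise distance at least $100$. Part $j$ of the dataset consists of:

- a *hub* $o_j+3\rho_j\mathbf e_0$, with multiplicity $m_j$;
- *satellites* $o_j+\rho_j\mathbf e_l$ for $1\le l\le N$, each with multiplicity $2^j$.

Suppose a coreset misses $k'g$ satellites of part $j$. Let $C_0$ consist of the hubs of the other parts and the point $o_j+\rho_j\mathbf e_{N+1}$. To form $C_1$, split the missed satellites into $k'$ sets of size $g$. Replace the last center by the $k'$ points $o_j+\rho_jh$, where $h$ ranges over the corresponding normalized sums. Both center sets have at most $k$ points, and every coreset point has the same distance to both.

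Under $C_0$, there are $m_i$ points at distance $\sqrt{10}\rho_i$ for each $i$. These are the satellites of part $i$ if $i\ne j$, and the hub if $i=j$. There are also $m_j$ satellites at distance $\sqrt2\rho_j$. All other points have distance $0$. Therefore
$$\mathrm{cost}(X,C_0)\le2^{z/2}+10^{z/2}\Big(\sum_{i\le j}\Big(\frac{V_i}{n_i}\Big)^p+\sum_{i>j}\Big(\frac{V_i+m_j}{n_i}\Big)^p\Big).$$
Each numerator is at most $n_i-m_i/2\le\frac56n_i$. So for large $c$,
$$\mathrm{cost}(X,C_0)\le2^{z/2}+10^{z/2}k(5/6)^p\le2\cdot2^{z/2}.$$

Now pass to $C_1$. No distance increases. For $\rho_j\sqrt{2-2/\sqrt g}\le t<\rho_j\sqrt2$, the weight beyond $t$ falls from $n_j$ to
$$n_j-\frac{m_j}{2p}\le n_j\Big(1-\frac1{6p}\Big).$$
By (16) and $1-e^{-1/6}\ge1/7$, the cost falls by at least $2^{z/2}/(14\sqrt g)$. This is a fraction at least $1/(28\sqrt g)>2\epsilon$ of the cost of $C_0$, a contradiction.

So the coreset contains more than $N-k'g\ge pk'g$ points in each of the $k'$ parts. ∎

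## Appendix A. Computing a Reference Solution

We find in polynomial time a set $A\subseteq X$ of $O(k\log n)$ centers whose cost is at most $2^{z+1}$ times the optimum. Theorem 3.1 can then be applied with $O(k\log n)$ in place of $k$.

We use the standard greedy bound (see [LS17]). Let $G$ be a nonincreasing supermodular set function, and let $|C^*|\le k$. Adding the best single point to $A$ shrinks a positive gap $G(A)-G(C^*)$ by a factor of $1-1/k$ or better.

The number of points at distance more than $t$ from $A$ is nonincreasing and supermodular in $A$. So is the number at distance at least $t$. Both properties are preserved by composition with a convex nondecreasing function, and by sums and integrals.

Let $C^*\subseteq X$ be the best center set. Let $t$ range over the positive pairwise distances in $X$, and put $n_A(t)=|\{x:\mathrm{dist}(x,A)\ge t\}|$. Try all $O(n^3)$ possible values of
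$$V=\max_t\,t^zW(n_{C^*}(t))\le\mathrm{cost}(X,C^*).$$
Let $R_t=\max\{j\in\{0,\dots,n\}:t^zW(j)\le V\}$. The function $G(A)=\sum_t(n_A(t)-R_t)^+$ is an integer at most $n^3$, and it vanishes at $C^*$. So $O(k\log n)$ greedy steps make it zero.

At that point $\mathrm{cost}(X,A)\le nV$, because there are at most $n$ distinct distances to $A$. Another $O(k\log n)$ greedy steps, now on $\mathrm{cost}(X,\cdot)$, give cost at most $2\,\mathrm{cost}(X,C^*)$. Return the cheapest set found over all guesses of $V$.

## Appendix B. The Examples

We always have $\Lambda_w(K)\ge K$. If $\mathbb ET=m\ge1$, then $W(i)\ge i-m$, so $\kappa_{2m}\le2$ and $\Lambda_w(K)\le2m+2K$.

- **Exactly $m$ outliers.** Here $\kappa_M=\infty$ for $M\le m$, which gives the matching lower bound.
- **Poisson.** For $j\le m/2$, we have $w_j\le w_{j+1}/2$. So $i=\lfloor m/2\rfloor$ satisfies $W(i)\le w_{i+1}$, and $\kappa_M\ge i$ for all $M\le i$. Hence $\Lambda_w(K)\ge i$.
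- **Uniform or geometric.** If $\Pr[T=j]$ is nonincreasing in $j\ge0$, then $w_j\ge jw_{i+1}/(i+1)$ for $j\le i$. Thus $\kappa_1\le2$. Shifting $T$ by $m_0$ gives $\kappa_{2m_0+1}\le4$, and $\kappa_M=\infty$ for $M\le m_0$.
- **Discount $\lambda$.** We have $\kappa_M=1/\lambda$ for $M\le m$, and $\kappa_{2m}\le2$.
- **Best of $p$.** The ratio at rank $i$ is $i((1+1/i)^p-1)$. It is always at least $p$, and it is at most $2p$ for $i\ge p$.
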